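# The Price of Cross-Validated Example Difficulty in PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes bound can be tightened by subtracting from each loss a prediction of how hard that example is, provided the prediction uses only earlier examples. We ask what it costs to take these predictions from $K$-fold cross-validation, where they also use later examples. Known bounds, applied fold by fold, multiply the KL divergence by $K$. We show that the optimal multiplier has order $\sqrt K$ for classification, and for absolute excess losses in general. For squared excess losses it has order $K/\log K$. More finely, the least that a valid bound can charge for an excess loss of size $t$ has order $\min\{\sqrt K\,t,\ Kt^2/\log K\}$. All three terms of our main bound have optimal dependence on $K$. As a consequence, we certify a rate of $(\mathrm{KL}/m)^{2/3}$ in a noisy problem where bounds with online de-biasing give only $(\mathrm{KL}/m)^{1/2}$.

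## 1 INTRODUCTION AND OVERVIEW

PAC-Bayesian bounds (McAllester, 1998; Catoni, 2007) certify a predictor on the same $m$ examples that were used to train it. They control the gap between the true and empirical risks of a posterior $\rho$ through its divergence $\mathrm{KL}:=\mathrm{KL}(\rho,\pi)$ from a fixed prior $\pi$. On noisy problems the basic rate is $\sqrt{\mathrm{KL}/m}$.

Much of the variation in a loss comes from the example, since some examples are hard for every reasonable predictor. Mhammedi et al. (2019) and Biggs and Guedj (2023) exploit this by subtracting a *difficulty score* from each loss. The divergence is then multiplied only by the size of what remains. Their scores are *online*: the score of an example is the loss of a predictor trained on the examples before it.

In practice, difficulty is usually measured by holding out part of the data, training on all the rest, and rotating (for example Feldman and Zhang, 2020; Jiang et al., 2021). Each score then benefits from nearly the whole sample. But the dependence between scores is circular, and the martingale behind the online bounds is lost. Some price must be paid, because a leave-one-out score, which sees its own example and all the others, can copy the training loss of any algorithm.

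We ask: *what is the price of letting the difficulty scores see every fold but their own?*

### 1.1 NOTATION

Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss and $S=(Z_1,\dots,Z_m)\sim\mathcal D^m$ a sample. All functions are assumed measurable. The generalisation gap is
$$\operatorname{gen}(w):=\mathbb E_{Z\sim\mathcal D}\,\ell(w,Z)-\frac1m\sum_{i=1}^m\ell(w,Z_i),\qquad \operatorname{gen}(\rho):=\mathbb E_{W\sim\rho}\operatorname{gen}(W).$$

Let $K\ge2$ and $m=2Kn$ for an integer $n$. Fix a partition of the indices into folds $I_1,\dots,I_K$ of size $2n$, and write $S_{-k}$ for the sample without fold $k$. Scores $\ell^\star_1,\dots,\ell^\star_m\in[0,1]$ are *cross-validated* if
$$\ell_i^\star=f_k(S_{-k},Z_i)\qquad\text{for }i\in I_k,$$
where $f_1,\dots,f_K$ are arbitrary fixed functions. The main example is the loss on $Z_i$ of a model trained on $S_{-k}$. This model need not belong to $\mathcal W$, and we assume nothing about its complexity or stability.

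The excess losses are $\tilde\ell_i(w):=\ell(w,Z_i)-\ell_i^\star$. For $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$, put
$$\widehat V_\psi(\rho):=\mathbb E_{W\sim\rho}\,\frac1m\sum_{i=1}^m\psi\big(|\tilde\ell_i(W)|\big).$$
We write $\widehat V_1$ when $\psi(t)=t$ and $\widehat V_2$ when $\psi(t)=t^2$, and often omit the argument $\rho$. For a confidence level $\delta\in(0,1)$, let
$$\mathrm{LG}:=\log\frac{3\lceil\log_2m\rceil^2}{\delta}.$$

**Our contributions.** We determine, up to universal constants, the factor by which cross-validated scores multiply the divergence.

| Term in the bound | Fold by fold | Optimal order |
|---|---|---|
| $\widehat V_1\cdot\mathrm{KL}/m$, under the square root | $K$ | $\sqrt K$ |
| $\widehat V_2\cdot\mathrm{KL}/m$, under the square root | $K$ | $K/\log K$ |
| Fast-rate term $\mathrm{KL}/m$ | $K$ | $\sqrt K$ |

The upper bounds are fully empirical and hold for all posteriors at once. The first and third rows are attained by the same inequality.

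### 1.2 ONLINE AND FOLD-WISE DE-BIASING

For online scores, the Unexpected Bernstein inequality of Mhammedi et al. (2019) gives
$$\operatorname{gen}\le\mathcal O\left(\sqrt{\frac{\mathrm{KL}+\mathrm{LG}}m\cdot\widehat V_2}+\frac{\mathrm{KL}+\mathrm{LG}}m+\sqrt{\frac{\mathrm{LG}}m}\right).\tag{1}$$
Biggs and Guedj (2023) state a small-kl version, whose relaxation has $\widehat V_1$ in place of $\widehat V_2$. The split-kl inequality (Wu and Seldin, 2022) and Recursive PAC-Bayes (Wu et al., 2024) also use learned references. In each application of these inequalities, the reference is trained on data outside the block being evaluated.

For cross-validated scores, one can condition on $S_{-k}$, apply (1) to fold $k$, and average over $k$. With $\delta/K$ in place of $\delta$, this gives
$$\operatorname{gen}\le\mathcal O\left(\sqrt{\frac{\mathrm{KL}+\mathrm{LG}}m\cdot K\widehat V_2}+K\,\frac{\mathrm{KL}+\mathrm{LG}}m+\sqrt{\frac{K\cdot\mathrm{LG}}m}\right).\tag{2}$$
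Mhammedi et al. treat $K=2$ in this way, and with a fixed prior their complexity term is $2\,\mathrm{KL}$. Chromatic PAC-Bayes bounds (Ralaivola et al., 2010) similarly pay once for each block. We know of no earlier improvement on the factor $K$ in (2).

### 1.3 STABILITY AND CROSS-VALIDATION BOUNDS

When the scores come from the learning algorithm itself, $\widehat V_1$ is an empirical form of hypothesis stability. Classical stability bounds (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002) assume that the algorithm is stable across samples. Here stability only has to be observed on the sample at hand. Cory-Wright and Gómez (2025) also use empirical stability, as a correction to the cross-validation error.

Wang and Mao (2023) multiply information measures by stability parameters, and Frey et al. (2026) split the divergence over blocks of examples. Their bounds are in expectation and involve distribution-dependent quantities. Nachum et al. (2026) use the majority rule to prove limits on the mean squared error of cross-validation. Our lower bounds concern a different quantity, but also start from majority.

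## 2 WARM UP

Consider classification with a finite class $\mathcal W$ and a uniform prior. Train $\hat w$ on $S$, and let the scores be the errors of classifiers trained without each fold. Then $\widehat V_1=\widehat V_2$ is at most the fraction of examples whose predicted label changes when their fold is removed. Our main result gives
$$\operatorname{gen}(\hat w)\le\mathcal O\left(\sqrt{\frac{\log|\mathcal W|+\mathrm{LG}}{m}\cdot\sqrt K\,\widehat V_1}+\sqrt K\,\frac{\log|\mathcal W|+\mathrm{LG}}m+\sqrt{\frac{K\cdot\mathrm{LG}}m}\right).$$
The rest of this section is an informal explanation of the factor $\sqrt K$.

To see why it is needed, divide the inputs into $d$ cells, let the labels be fair coins, and predict by majority in each cell. The gap has order $\sqrt{d/m}$ and $\log|\mathcal W|$ has order $d$. Removing one fold overturns a majority with probability of order $1/\sqrt K$. So $\widehat V_1$ must be multiplied by at least $\sqrt K$.

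To see why it is enough, let $X(v)$ be the unnormalised gap of $v$ on one fold. Extend it to arbitrary vectors $y$ of losses by the envelope
$$N(y)=\min_{v\in\mathcal W}\big\{X(v)+\beta\cdot\#\{i:\ y_i\ne\ell(v,Z_i)\}\big\}.$$
Moving $y$ from the losses of $w$ to the scores costs $\beta$ per disagreement. The value of $N$ at the scores does not involve $w$, so it needs no union bound.

The difference between $X(w)$ and the envelope has size about $\log|\mathcal W|/\beta$. Summing it over folds would only recover (2). However, for fixed $w$ these differences are *independent across folds*, and each has variance about $\log|\mathcal W|/\beta^2$. If they can be centred, one union bound over $w$ controls their sum by $\sqrt K\log|\mathcal W|/\beta$. Optimising $\beta$ then gives the claim.

To centre them, we measure $X$ on one half of the fold and the disagreements on the other. The conditional mean of the envelope is then a Lipschitz function of $y$ too, and can be subtracted.

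## 3 MAIN RESULTS

Our main bound uses the Huber-type function
$$\psi_K(t):=\min\{\sqrt K\,t,\ Kt^2\}.$$

**Theorem 1.** *Fix $\mathcal D$, $\ell$, $\pi$, $\delta$ and any cross-validated scores. With probability at least $1-\delta$, simultaneously for all $\rho$,*
$$\operatorname{gen}(\rho)\le240\sqrt{\frac{\mathrm{KL}+\mathrm{LG}}m\cdot\widehat V_{\psi_K}(\rho)}+480\sqrt K\,\frac{\mathrm{KL}+\mathrm{LG}}m+2\sqrt{\frac{K\cdot\mathrm{LG}}m}.$$

Since $\widehat V_{\psi_K}\le\min\{\sqrt K\,\widehat V_1,\ K\widehat V_2\}$, this contains both the bound of Section 2 and (2). Applying it to $1-\ell$ and $1-\ell^\star_i$ bounds the gap from below.

The constants have not been optimised. The theorem settles the rate, and we do not claim a numerical gain over (2) at $K=5$ or $K=10$.

### 3.1 SQUARED EXCESS LOSSES

If the bound must be written in terms of $\widehat V_2$, the factor $K$ can still be improved by a logarithm.

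**Theorem 2.** *Let $\kappa:=K/(1+\lfloor\log_{16}K\rfloor)$. In the setting of Theorem 1, and on the same event, simultaneously for all $\rho$,*
$$\operatorname{gen}(\rho)\le240\sqrt{\frac{\mathrm{KL}+\mathrm{LG}}m\cdot\kappa\,\widehat V_2(\rho)}+480\,\kappa\,\frac{\mathrm{KL}+\mathrm{LG}}m+2\sqrt{\frac{K\cdot\mathrm{LG}}m}.$$

For online scores, $\widehat V_2$ is always at least as good as $\widehat V_1$ in (1). For cross-validated scores this ordering disappears: the absolute term of Biggs and Guedj carries a much smaller multiplier.

### 3.2 OPTIMALITY

Call $\psi$ *admissible for $K$ folds* if there is a finite $C_0$, which may depend on $K$ and $\psi$, with the following property. For every multiple $m$ of $2K$, every learning problem and prior, and all cross-validated scores, with probability at least $1/2$, all $\rho$ satisfy
$$\operatorname{gen}(\rho)\le\sqrt{\frac{\mathrm{KL}}m\cdot\widehat V_\psi(\rho)}+C_0\left(\frac{\mathrm{KL}}m+\sqrt{\frac{\log m}m}\right).\tag{3}$$
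Thus $\psi(t)$ is what the bound charges for an excess loss of size $t$.

**Theorem 3.** *For every $K\ge2$ and $t\in(0,1]$, every admissible $\psi$ satisfies*
$$\psi(t)\ge\frac1{60}\min\left\{\sqrt K\,t,\ \frac{Kt^2}{\log K}\right\}.$$
*For $t=1$ this holds even if (3) is required only for the 0-1 loss. Conversely, for each $t$ some admissible $\psi$ attains this lower bound up to a universal constant.*

Taking $t=1$ shows that $\sqrt K$ is the optimal multiplier of $\widehat V_1$. Letting $t\to0$ shows that $K/\log K$ is the optimal multiplier of $\widehat V_2$.

The dependence on $K$ in the other two terms of Theorem 1 is also needed, whichever $\psi$ is used.

**Theorem 4.** *There is a universal $c>0$ such that the following hold for every $K\ge2$, with $\{0,1\}$-valued losses and scores and a point-mass posterior.*

*(a) There is a sequence of problems with $m\to\infty$ and $\mathrm{KL}/m=(\log2)/K$ in which all excess losses vanish and, with probability tending to one, $\operatorname{gen}\ge c\sqrt K\cdot\mathrm{KL}/m$.*

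*(b) For each $\delta\le(4K)^{-2}$ there is a problem with $\mathrm{KL}$ independent of $m$ in which, for all large $m$, with probability greater than $\delta$, all excess losses vanish and $\operatorname{gen}\ge c\sqrt{K\log(1/\delta)/m}$.*

## 4 PROOFS AND COROLLARIES

We use the Donsker–Varadhan inequality $\mathbb E_\rho U\le\mathrm{KL}(\rho,\pi)+\log\mathbb E_\pi e^U$ and its usual consequence. If $U(w)$ is a bounded random function with $\mathbb Ee^{U(w)}\le1$ for every $w$, then Markov's inequality gives, with probability at least $1-e^{-\mathrm{LG}}$,
$$\mathbb E_{W\sim\rho}U(W)\le C:=\mathrm{KL}+\mathrm{LG}\qquad\text{for all }\rho.\tag{4}$$
We may assume that $\mathrm{KL}<\infty$.

The first proposition is a form of the convex infimum-convolution inequality of Maurey (1991). We include the argument to fix the constant.

**Proposition 1.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and differentiable, let $\varepsilon$ be uniform on $\{\pm1\}^n$, and put $\bar g=\mathbb Eg(\varepsilon)$. Then*
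$$\mathbb E\exp\big(g(\varepsilon)-\bar g-\|\nabla g(\varepsilon)\|^2\big)\le1.$$

*Proof.* Let $\mathcal Qg(x)=\inf_{z\in[-1,1]^n}\{g(z)+\|x-z\|^2/4\}$. Convexity gives $\mathcal Qg\ge g-\|\nabla g\|^2$, so it suffices to prove $\mathbb Ee^{\mathcal Qg(\varepsilon)}\le e^{\bar g}$.

For $n=1$, assume by symmetry that $g(\pm1)=\bar g\pm b$ with $b\ge0$. Then $g(z)\le\bar g+bz$ on $[-1,1]$, and $\mathcal Qg(-1)\le\bar g-b$. If $b>1$, the choice $z=-1$ gives $\mathcal Qg(1)\le\bar g$, which suffices. If $b\le1$, the choice $z=1-2b$ gives $\mathcal Qg(1)\le\bar g+b-b^2$, and
$$\tfrac12\big(e^{b-b^2}+e^{-b}\big)=e^{-b^2/2}\cosh(b-b^2/2)\le1.$$

For $n>1$, write $\varepsilon=(\varepsilon_1,\varepsilon')$ and let $g_1(z)=\mathbb Eg(z,\varepsilon')$, which is convex. By induction, for every $z\in[-1,1]$,
$$\mathbb E_{\varepsilon'}e^{\mathcal Qg(\varepsilon_1,\varepsilon')}\le e^{(\varepsilon_1-z)^2/4+g_1(z)}.$$
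Minimise over $z$ and apply the case $n=1$ to $g_1$. ∎

### 4.1 ONE FOLD

We replace the minimum of Section 2 by a soft minimum under the prior. Its fluctuations are governed by a local complexity, in the spirit of Catoni (2007) and Audibert and Bousquet (2007). Define
$$p(w,v):=\mathbb E_Z\big(\ell(w,Z)-\ell(v,Z)\big)^2,\qquad c_w(\beta):=-\log\mathbb E_{v\sim\pi}\,e^{-\beta^2n\,p(w,v)},$$
$$\Delta_w(\beta):=c_w(4\beta)-c_w(\beta),\qquad h_\alpha(t):=\min\{|t|,\ t^2/\alpha\}.$$
Both $c_w$ and $\Delta_w$ are deterministic and non-negative.

Split a fold into halves $A$ and $B$ of size $n$. Let $Z_1',\dots,Z_m'$ be an independent copy of the sample, and put
$$X(w):=\sum_{i\in B}\big(\ell(w,Z_i')-\ell(w,Z_i)\big).$$

**Proposition 2.** *Let $0<\alpha\le1/4$ and $0<\beta\le1/8$. There are bounded random variables $N$ and $R(w)$ such that, for all $w$,*
$$X(w)\le N+43\beta\sum_{i\in A}h_\alpha\big(\tilde\ell_i(w)\big)+\frac{R(w)}\beta,\tag{5}$$
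*and the following hold.*

*(i) $N$ does not depend on $w$, and $\mathbb Ee^{sN}\le e^{s^2n/2}$ for all $s>0$.*

*(ii) $R(w)$ depends on the data only through this fold and its copy. For $0<\lambda\le\alpha/2$, it satisfies $\mathbb Ee^{\lambda R(w)}\le e^{8\alpha\lambda\Delta_w(\beta)}$.*

*Proof.* For a function $g$ on $\mathbb R^B$, write $\bar g$ for its average over $\{\pm1\}^B$ and $\mathbf 1$ for the all-ones vector.

*Step 1: the envelope.* Let $\gamma=8\beta^2/(1-\alpha)$ and, for $\varepsilon\in\mathbb R^B$, define
$$X_\varepsilon(v)=\sum_{i\in B}\varepsilon_i\big(\ell(v,Z_i')-\ell(v,Z_i)\big),\qquad F(\varepsilon)=\log\mathbb E_{v\sim\pi}\exp\Big(-\beta X_\varepsilon(v)-\gamma\sum_{i\in A}\tilde\ell_i(v)^2\Big).$$
Set $N=(\bar F-F(\mathbf1))/\beta$.

Exchanging $Z_i$ with $Z_i'$ for some $i\in B$ preserves the joint law of the data. It also leaves the scores on $A$ unchanged, and this is the only property of the scores that we use. Its effect on $F$ is to reverse the sign of $\varepsilon_i$. So $N$ has the law of $(\bar F-F(\varepsilon))/\beta$, where $\varepsilon$ consists of independent uniform signs.

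Reversing one sign changes every $X_\varepsilon(v)$, and hence $F/\beta$, by at most $2$. The bounded differences inequality, in its moment generating form, gives (i).

*Step 2: the remainder.* Fix $w$ and put
$$u_v(z)=\ell(w,z)-\ell(v,z),\qquad a(v)=\sum_{i\in A}u_v(Z_i)^2,\qquad\xi(v)=\big(u_v(Z_i')-u_v(Z_i)\big)_{i\in B}.$$
Then $X_\varepsilon(w)-X_\varepsilon(v)=\langle\varepsilon,\xi(v)\rangle$. Define
$$G(\varepsilon)=\log\mathbb E_{v\sim\pi}\exp\big(\beta\langle\varepsilon,\xi(v)\rangle-8\beta^2a(v)\big),$$
$$H(\varepsilon)=\log\mathbb E_{v\sim\pi}\exp\big(\beta\langle\varepsilon,\xi(v)\rangle-4\beta^2a(v)+\tfrac12\beta^2\|\xi(v)\|^2\big),$$
$$J=H-G,\qquad R(w)=G(\mathbf1)-\bar G+6\alpha\bar J.$$
These quantities involve neither the scores nor the other folds.

Let $Q_\varepsilon$ be the distribution whose density with respect to $\pi$ is proportional to the integrand in $G(\varepsilon)$. By Jensen's inequality,
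$$J(\varepsilon)=\log\mathbb E_{Q_\varepsilon}e^{4\beta^2a+\beta^2\|\xi\|^2/2}\ \ge\ 4\beta^2\,\mathbb E_{Q_\varepsilon}a+\tfrac12\beta^2\,\mathbb E_{Q_\varepsilon}\|\xi\|^2.\tag{6}$$
The function $G$ is convex with gradient $\beta\,\mathbb E_{Q_\varepsilon}\xi$. Hence
$$\|\nabla G(\varepsilon)\|^2\le2J(\varepsilon).\tag{7}$$

*Step 3: proof of (5).* Suppose that $|u|\le1$ and $|t-u|\le1$. Then $|(t-u)^2-u^2|$ is at most $2|t|$. It is also at most $2|tu|+t^2\le\alpha u^2+2t^2/\alpha$. So it is at most $\alpha u^2+2h_\alpha(t)$.

Apply this with $t=\tilde\ell_i(w)$ and $u=u_v(Z_i)$, for which $t-u=\tilde\ell_i(v)$. Writing $T=\sum_{i\in A}h_\alpha(\tilde\ell_i(w))$, we obtain
$$(1-\alpha)a(v)-2T\ \le\ \sum_{i\in A}\tilde\ell_i(v)^2\ \le\ (1+\alpha)a(v)+2T.$$
The left inequality gives
$$F(\mathbf1)+\beta X(w)\le G(\mathbf1)+2\gamma T.\tag{8}$$
We have $\gamma(1+\alpha)\le8\beta^2(1+3\alpha)$. The right inequality, Jensen's inequality and (6) therefore give
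$$F(\varepsilon)+\beta X_\varepsilon(w)\ \ge\ G(\varepsilon)+\log\mathbb E_{Q_\varepsilon}e^{-24\alpha\beta^2a}-2\gamma T\ \ge\ G(\varepsilon)-6\alpha J(\varepsilon)-2\gamma T.$$
Average this over signs, which removes $X_\varepsilon(w)$, and subtract it from (8). The result is
$$\beta X(w)\le\beta N+R(w)+4\gamma T.$$
Since $4\gamma\le43\beta^2$, this proves (5).

*Step 4: an exponential moment of $J$.* On $[0,1/8]$ we have $e^x\le1+\frac87x$ and $e^{-x}\le1-\frac78x$. Fix $v$ and write $p=p(w,v)$. Each $\xi_i$ is symmetric, with $|\xi_i|\le2$ and $\mathbb E\xi_i^2\le2p$. Using $\cosh x\le e^{x^2/2}$, we get
$$\mathbb Ee^{\beta\xi_i+\beta^2\xi_i^2/2}\le e^{16\beta^2p/7},\qquad\mathbb Ee^{-4\beta^2u_v(Z)^2}\le e^{-7\beta^2p/2},\tag{9}$$
$$\mathbb Ee^{-\beta\xi_i}\le e^{8\beta^2p/7},\qquad\mathbb Ee^{8\beta^2u_v(Z)^2}\le e^{64\beta^2p/7}.\tag{10}$$
Since $16/7-7/2<-1$, independence and (9) give $\mathbb Ee^{H(\mathbf1)}\le e^{-c_w(\beta)}$.

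Next let $\nu$ be the deterministic distribution with density $e^{c_w(4\beta)-16\beta^2np(w,v)}$ with respect to $\pi$. Applying Donsker–Varadhan with $\nu$ gives
$$-G(\mathbf1)\le c_w(4\beta)+\mathbb E_{v\sim\nu}\big[-\beta\langle\mathbf1,\xi(v)\rangle+8\beta^2a(v)-16\beta^2np(w,v)\big].$$
By (10) and $72/7<16$, the exponential of the bracket has expectation at most one for every $v$. Jensen's inequality then gives $\mathbb Ee^{-G(\mathbf1)}\le e^{c_w(4\beta)}$.

Cauchy–Schwarz now yields the first of the two bounds
$$\mathbb Ee^{J(\mathbf1)/2}\le e^{\Delta_w(\beta)/2},\qquad\mathbb Ee^{\bar J/2}\le e^{\Delta_w(\beta)/2}.\tag{11}$$
The second follows by Jensen's inequality, since the exchange argument of Step 1 shows that $J(\varepsilon)$ has the same law for every sign vector.

*Step 5: proof of (ii).* Let $U=2\lambda(G(\mathbf1)-\bar G)-8\lambda^2J(\mathbf1)$. The exchange argument, (7), and Proposition 1 applied to $2\lambda G$ give $\mathbb Ee^U\le1$. Now write
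$$\lambda R(w)=\frac12\,U+8\lambda^2\cdot\frac{J(\mathbf1)}2+12\alpha\lambda\cdot\frac{\bar J}2.$$
We have $8\lambda^2+12\alpha\lambda\le16\alpha\lambda\le1/2$, so the three weights sum to at most one. Hölder's inequality and (11) give $\mathbb Ee^{\lambda R(w)}\le e^{8\alpha\lambda\Delta_w(\beta)}$. ∎

### 4.2 COMBINING THE FOLDS

In (5), the dependence between folds affects $N$, which needs no change of measure. The remainders $R(w)$ do need one, but they are independent across folds.

**Proposition 3.** *Fix $\alpha\in[1/(4\sqrt K),1/4]$ and $\beta\in(0,1/8]$. With probability at least $1-2e^{-\mathrm{LG}}$, for all $\rho$,*
$$m\operatorname{gen}(\rho)\le2\sqrt{Km\,\mathrm{LG}}+43\beta m\widehat V_{h_\alpha}+\frac{16\sqrt K\,C+16\alpha K\,\mathbb E_\rho\Delta_W(\beta)}{\beta}.\tag{12}$$
*With probability at least $1-e^{-\mathrm{LG}}$, for all $\rho$,*
$$\mathbb E_\rho c_W(4\beta)\le2C+\frac{32\beta^2m\widehat V_2}K.\tag{13}$$

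*Proof.* Apply (5) twice to each fold, exchanging the roles of its halves. Sum the $2K$ inequalities and take expectations given $S$. This gives
$$m\operatorname{gen}(w)\le N_S+43\beta\sum_{i=1}^mh_\alpha(\tilde\ell_i(w))+R_S(w)/\beta,$$
where $N_S$ and $R_S(w)$ are the conditional expectations of the corresponding sums.

By Jensen's inequality, Hölder's inequality and (i),
$$\mathbb Ee^{sN_S}\le e^{(2Ks)^2n/2}=e^{Kms^2}.$$
This is the convexity argument used for cross-validation by Blum et al. (1999). It gives $N_S\le2\sqrt{Km\,\mathrm{LG}}$ except with probability $e^{-\mathrm{LG}}$.

The remainders form two families of $K$ independent variables. Take $\lambda=1/(8\sqrt K)\le\alpha/2$. Jensen's inequality, Cauchy–Schwarz and (ii) give
$$\mathbb Ee^{\lambda R_S(w)/2}\le e^{8\alpha\lambda K\Delta_w(\beta)}.$$
Applying (4) to $\lambda R_S(w)/2-8\alpha\lambda K\Delta_w(\beta)$ proves (12).

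For (13), define for each half-fold $A$
$$\hat c_A(w)=-\log\mathbb E_{v\sim\pi}\exp\Big(-32\beta^2\sum_{i\in A}\big(\ell(w,Z_i)-\ell(v,Z_i)\big)^2\Big).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{c_w(4\beta)-\hat c_A(w)}\le1$. By convexity, the same holds for the average $\hat c$ of $\hat c_A$ over the $2K$ half-folds. So (4) gives $\mathbb E_\rho c_W(4\beta)\le C+\mathbb E_\rho\hat c(W)$.

Finally, apply Donsker–Varadhan with $v\sim\rho$ inside $\hat c_A$:
$$\mathbb E_\rho\hat c_A(W)\le\mathrm{KL}+64\beta^2\sum_{i\in A}\operatorname{Var}_{W\sim\rho}\ell(W,Z_i)\le\mathrm{KL}+64\beta^2\sum_{i\in A}\mathbb E_\rho\tilde\ell_i(W)^2.$$
Averaging over $A$ proves (13). ∎

Theorem 1 uses (12) at one scale. Theorem 2 averages it over about $\log K$ scales, along which the increments $\Delta_w$ telescope.

*Proof of Theorems 1 and 2.* Let $L=1+\lfloor\log_{16}K\rfloor$, so that $4^{L-1}\le\sqrt K$ and $L\le\lceil\log_2m\rceil$. Consider the grids
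$$\alpha_j=\frac{4^j}{4\sqrt K}\quad(0\le j<L),\qquad\beta\in\mathcal B=\{4^{-j}/8:\ 0\le j<\lceil\log_2m\rceil\}.$$
By a union bound, (12) and (13) hold at all grid points with probability at least $1-\delta$. We work on this event and write $\Gamma=m\operatorname{gen}(\rho)-2\sqrt{Km\,\mathrm{LG}}$.

For Theorem 1, take $\alpha=\alpha_0$. Then $h_\alpha\le4\psi_K/\sqrt K$. Also $\widehat V_2\le\widehat V_{\psi_K}$ and $\Delta_w(\beta)\le c_w(4\beta)$. Substituting (13) into (12) gives, for every $\beta\in\mathcal B$,
$$\Gamma\le(172+128)\,\beta\,\frac{m\widehat V_{\psi_K}}{\sqrt K}+\frac{24\sqrt K\,C}\beta.\tag{14}$$

For Theorem 2, take $\beta\in\mathcal B$ with $\beta\le4^{1-L}/8$. Apply (12) at $(\alpha_j,4^j\beta)$ and use $h_\alpha(t)\le t^2/\alpha$:
$$\Gamma\le172\sqrt K\beta m\widehat V_2+\frac{\sqrt K}\beta\Big(16\cdot4^{-j}C+4\,\mathbb E_\rho\big[c_W(4^{j+1}\beta)-c_W(4^j\beta)\big]\Big).$$
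Over $0\le j<L$, the expected differences sum to at most $\mathbb E_\rho c_W(4^L\beta)$. By (13) at $4^{L-1}\beta$, this is at most $2C+32\beta^2m\widehat V_2$. Averaging over $j$, and using $64/3+8\le30$, gives
$$\Gamma\le300\,\beta\sqrt K\,m\widehat V_2+\frac{30\sqrt K\,C}{L\beta}.\tag{15}$$

Both (14) and (15) imply a bound $\Gamma\le300\beta x+30y/\beta$ for all grid points $\beta\le\beta_{\max}$, with respectively
$$(x,y,\beta_{\max})=\Big(\frac{m\widehat V_{\psi_K}}{\sqrt K},\ \sqrt KC,\ \frac18\Big)\quad\text{and}\quad\Big(\sqrt Km\widehat V_2,\ \frac{\sqrt KC}L,\ \frac{4^{1-L}}8\Big).$$
Let $\beta^*=\sqrt{y/(10x)}$, read as $\infty$ if $x=0$. In both cases $y/x\ge m^{-2}$, so $\beta^*\ge1/(4m)\ge\min\mathcal B$.

If $\beta^*\le\beta_{\max}$, an allowed grid point lies within a factor $2$ of it, and $\Gamma\le\frac52\sqrt{9000xy}\le240\sqrt{xy}$. Otherwise the choice $\beta=\beta_{\max}$ gives $\Gamma\le60y/\beta_{\max}$. This is at most $480\sqrt KC$ in the first case and $480\kappa C$ in the second. ∎

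### 4.3 THE LOWER BOUND

We replace the majority vote of Section 2 by a staircase with steps of height $t$. More steps give smaller excess losses, but raise the divergence.

*Proof of Theorem 3.* By Theorems 1 and 2 with $\delta=1/2$, the functions $240^2\psi_K(t)$ and $240^2\kappa t^2$ are admissible. This proves the converse statement. For the lower bound, fix $K$ and $t$.

*The staircase.* Let $r=\min\{\lfloor1/t\rfloor,K\}$, so that $1/r\le2t+1/K$. By Chebyshev's inequality, $\operatorname{Bin}(K-1,\frac12)$ puts mass at least $3/4$ on a set of at most $3\sqrt K$ consecutive integers. Cover this set by at most $3\sqrt K/r+1$ windows of $r$ integers. One window $\{j_0,\dots,j_0+r-1\}$ then has mass $q$ satisfying
$$1/q\le\tfrac43\big(3\sqrt K/r+1\big)\le8t\sqrt K+5.\tag{16}$$

Define $\varphi(j)=t\min\{(j-j_0)_+,r\}\in[0,1]$. The increment $\varphi(j+1)-\varphi(j)$ equals $t$ on the window and $0$ elsewhere. Let $\mu$ be the law of $\varphi(\operatorname{Bin}(K,\frac12))$. A value strictly between $0$ and $rt$ requires the sum of the first $K-1$ trials to lie in the window. So these values have total mass at most $q$, and the entropy of $\mu$ satisfies
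$$\operatorname{Ent}(\mu)\le\log3+q\log r.\tag{17}$$

*The problem.* Let $m=2Kd^2$ and let $Z=(x,s)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. Take
$$\mathcal W=\{0,t,\dots,rt\}^d,\qquad\pi=\mu^{\otimes d},\qquad\ell(w,(x,s))=\tfrac12-s\big(w_x-\tfrac12\big).$$
Every $w$ has risk $1/2$, and for $t=1$ this is the 0-1 loss. Put
$$\zeta_{x,k}=(2d)^{-1/2}\sum_{i\in I_k:\,x_i=x}s_i,\qquad\hat w_x=\varphi\big(\#\{k:\zeta_{x,k}>0\}\big).$$
Let $\rho$ be the point mass at $\hat w$. Define $\hat w^{(k)}$ by the same formula with fold $k$ omitted from the count, and use the scores $\ell_i^\star=\ell(\hat w^{(k)},Z_i)$ for $i\in I_k$. Every excess loss of $\hat w$ then has size $0$ or $t$.

*The limit $d\to\infty$.* For any two cells, the $2K$ variables $\zeta_{x,k}$ converge jointly to independent standard normals, by Lindeberg's theorem. Their fourth moments are at most $4$. The cells are exchangeable, so the averages over cells below have vanishing variance and converge in probability to their Gaussian expectations.

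Let $b=\mathbb E\zeta_+$ for a standard normal $\zeta$, and note that $2b^2>0.3$. In the Gaussian limit, conditioning on the other folds gives $\mathbb E[\hat w_x\zeta_{x,k}]=tqb$. Therefore
$$\sqrt{\frac md}\operatorname{gen}(\hat w)=\frac1d\sum_x\big(\hat w_x-\tfrac12\big)\frac1{\sqrt K}\sum_k\zeta_{x,k}\ \longrightarrow\ tqb\sqrt K,$$
$$\frac{\mathrm{KL}}d=-\frac1d\sum_x\log\mu(\hat w_x)\ \longrightarrow\ \operatorname{Ent}(\mu).$$
The fraction of pairs $(x,k)$ with $\hat w_x\ne\hat w_x^{(k)}$ tends to $q/2$. The number of examples in a pair, divided by its mean $2d$, tends to $1$ in $L^1$. Hence $\widehat V_\psi\to\psi(t)q/2$ in probability.

Multiply (3) by $\sqrt{m/d}$. The terms containing $C_0$ vanish in the limit, leaving
$$t^2q^2b^2K\le\tfrac12\,\psi(t)\,q\operatorname{Ent}(\mu).$$
By (16), (17) and $r\le K$,
$$\psi(t)\ge\frac{0.3\,Kt^2}{(\log3)/q+\log K}\ge\frac{0.3\,Kt^2}{9(t\sqrt K+\log K)}\ge\frac1{60}\min\left\{\sqrt K\,t,\ \frac{Kt^2}{\log K}\right\}.\qquad∎$$

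The proof of Theorem 4 is in Appendix A.

## 5 ASIDE: FASTER RATES UNDER LABEL NOISE

Theorem 1 shows that adding folds reduces the leading term whenever $\widehat V_1$ decays faster than $1/\sqrt K$. Rules whose prediction at a point rests on a few examples can have $\widehat V_1$ of order $1/K$. This gives no gain in (2), but it changes the exponent in Theorem 1.

For an example, let an input consist of a cell $x$, uniform on $\{1,\dots,d\}$, and an independent distance from the centre of that cell, uniform on $[0,1]$. Let the binary label have conditional mean in $[1/4,3/4]$. Take $\mathcal W=\{0,1\}^d$ with the 0-1 loss and the uniform prior. Let $\hat w_x$ be the label of the example nearest the centre of cell $x$, or $0$ if the cell is empty. Let $\rho$ be the point mass at $\hat w$, so that $\mathrm{KL}=d\log2$.

**Proposition 4.** *Suppose that $K=(m/d)^{2/3}\ge2$ is an integer, that $2K$ divides $m$, and that $d^2\ge m\cdot\mathrm{LG}$.*

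*(a) With scores from the same rule trained on $S_{-k}$, the bound of Theorem 1 has expectation $\mathcal O((d/m)^{2/3})$.*

*(b) All online scores have $\mathbb E\widehat V_1\ge\mathbb E\widehat V_2\ge3/64$, so the bound (1) has expectation $\Omega((d/m)^{1/2})$. Likewise, all cross-validated scores with any number $K'$ of folds have $\mathbb E[K'\widehat V_2]\ge3/64$.*

*Proof.* Let $j(i)$ index the example nearest the centre of the cell of $Z_i$. At most $d$ indices satisfy $j(i)=i$. By exchangeability, $\mathbb P(j(i)=i)\le d/m\le1/2$, and the remaining probability is spread equally over the other indices.

For (a), $\tilde\ell_i(\hat w)$ vanishes unless $j(i)$ is in the same fold as $i$. So $\mathbb E\widehat V_1\le d/m+1/K\le2/K$. We also have $d/m=K^{-3/2}$, $\mathrm{LG}\le d$ and $K^3\,\mathrm{LG}\le m$. By Jensen's inequality, each term in Theorem 1 has expectation $\mathcal O(1/K)$.

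For (b), condition on all inputs. Suppose that $j(i)\ne i$ and that the score $\ell_i^\star$ is not allowed to use example $j(i)$. Given all the other labels, the score is fixed and $\ell(\hat w,Z_i)$ has variance at least $3/16$. For online scores this situation has probability at least $1/4$, on average over $i$. For $K'$ folds it has probability at least $\frac12(m/K'-1)/(m-1)\ge1/(4K')$. The statement about (1) follows from $\sqrt{\widehat V_2}\ge\widehat V_2$. ∎

This compares general-purpose bounds at the same prior and posterior. It does not exclude better bounds designed for this particular rule.

## 6 SUMMARY

Difficulty scores from $K$-fold cross-validation can de-bias a PAC-Bayes bound without any assumption on the algorithm that produces them. The divergence is multiplied by order $\sqrt K$ for absolute excess losses and by order $K/\log K$ for squared ones, and both orders are optimal. The proof separates each fold's gap into a part that depends on the other folds but not on the hypothesis, a remainder that is independent across folds, and an observable cost of disagreement.

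Two questions remain open. Our constants would have to fall considerably before the bounds improve numerical certificates at common values of $K$. Also, Theorem 3 finds the optimal charge at each $t$ using one of two admissible functions, and we do not know whether a universal multiple of their minimum is itself admissible.

## A ADDITIONAL PROOFS

### A.1 PROOF OF THEOREM 4(a)

Let $m=Kd$ with $d$ even, and let $Z$ be uniform on $\{1,\dots,d\}$. Take $\mathcal W=\{0,1\}^d$, $\ell(w,z)=w_z$ and the uniform prior. Every point mass has $\mathrm{KL}/m=(\log2)/K$.

Let $O_z$ be the number of folds containing $z$, and let $O_z^{(k)}$ be the same count with fold $k$ omitted. With $\theta=1-1/e$, define
$$\hat w_z=\mathbf1\{O_z<K\theta\},\qquad f_k(S_{-k},z)=\mathbf1\{O_z^{(k)}+1<K\theta\}.$$
If $z$ occurs in fold $k$, then $O_z=O_z^{(k)}+1$. So every excess loss of $\hat w$ is zero.

Let $n_z$ be the number of occurrences of $z$ in $S$. Then
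$$\operatorname{gen}(\hat w)=\frac1{Kd}\sum_z\hat w_z(K-n_z).$$
As $d\to\infty$, the fold counts of any two points converge to independent Poisson variables of mean one, and their fourth moments stay bounded. In this limit $O_z\sim\operatorname{Bin}(K,\theta)$ and $\mathbb E[n_z\mid O_z]=O_z/\theta$.

Put $Y=\operatorname{Bin}(K,\theta)-K\theta$. The second-moment argument of Section 4.3 gives
$$\operatorname{gen}(\hat w)\longrightarrow\frac{\mathbb E(-Y)_+}{K\theta}=\frac{\mathbb E|Y|}{2K\theta}\qquad\text{in probability.}$$
With $\sigma^2=K\theta(1-\theta)$ we have $\mathbb EY^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}$, which is at least a universal multiple of $\sqrt K$. The limit is therefore at least a universal multiple of $1/\sqrt K$, and $\sqrt K\cdot\mathrm{KL}/m=(\log2)/\sqrt K$. ∎

### A.2 PROOF OF THEOREM 4(b)

Let $\theta=\sqrt\delta\le1/(4K)$, and let $\tau$ be the upper $\theta$-quantile of the standard normal law. Since $\theta\le1/8$, $\tau$ is at least a universal multiple of $\sqrt{\log(1/\delta)}$.

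Take $\mathcal W=\{1,\dots,M\}$ with the uniform prior, $Z$ uniform on $\{0,1\}^M$, and $\ell(w,z)=z_w$. Say that $w$ *passes* a fold if its mean loss there is below $\frac12-\frac\tau2\sqrt{K/m}$. These events are independent across hypotheses and folds, and their common probability tends to $\theta$ as $m\to\infty$.

Let $\hat w$ be the first hypothesis that passes at least $K-1$ folds. Score fold $k$ by the losses of the first hypothesis that passes all the other folds. In either definition, use hypothesis $1$ if none qualifies. Choose $M$, depending only on $K$ and $\delta$, so that in the limit some hypothesis passes at least $K-1$ folds with probability at least $1/2$. Then $\mathrm{KL}=\log M$ is independent of $m$.

The limiting probability that $\hat w$ passes all $K$ folds is at least
$$\frac12\cdot\frac{\theta^K}{\theta^K+K\theta^{K-1}(1-\theta)}\ge\frac\theta{2K}\ge2\delta.$$
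On this event every fold is scored by $\hat w$ itself, because no earlier hypothesis passes $K-1$ folds. So all excess losses vanish, while $\operatorname{gen}(\hat w)>\frac\tau2\sqrt{K/m}$. ∎
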